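# ON EQUALITY IN THE CONVERGENCE BOUND FOR PERCEPTRONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Novikoff's proof shows that a perceptron with zero threshold and zero initial weights makes at most $M/\gamma^2$ corrections, where $M$ is the greatest squared length of a pattern and $\gamma$ is the margin. The usual examples in which this bound equals $n$ and is attained use $n$ different patterns. We show that the least number of patterns that will serve is of order $\log\log n$, the dimension and the order of presentation being freely chosen. We also show that, from zero initial weights and for any nonnegative threshold, a sufficiently long run on a fixed number of patterns falls short of Novikoff's bound by a fixed fraction.

## CONTENTS

I Introduction
II Statement of the Theorem
III Proof of Theorem
IV An Analogous Theorem
V Geometrical Interpretation
References

## I INTRODUCTION

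The convergence theorem of Novikoff [1] (see also Block [2]) concerns $N$ patterns presented over and over again. Yet $N$ does not appear in the bound that the proof supplies, nor in the later margin bounds collected in [3]. The bound is known to be attained, by orthonormal vectors and even by vectors in three dimensions [4]. In these examples, however, every correction is made on a new pattern. We ask how many patterns equality really requires.

Equality imposes a linear equation on the Gram matrix at every correction, so one might expect $N$ patterns to sustain about $N^2$ corrections. In fact they can sustain a number doubly exponential in $N$, and no more. We know of no earlier example of equality with fewer patterns than corrections, and of no earlier lower bound on the number of patterns.

Three pieces of earlier work are related to our methods. Moves allowed only when a scalar product vanishes have been studied for root systems under the name of central-firing [5]. The plan of squaring a range with a bounded amount of new apparatus comes from Lipton [6] and Mayr and Meyer [7], though their counters are subject to no Euclidean constraint and we do not use them. Finally, Kirchheim, Kopecká and Müller [8] proved an extension theorem which limits how closely a continuous curve with few tangent directions can follow a sphere. We use it in Section IV. The proof of the main theorem is self-contained.

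## II STATEMENT OF THE THEOREM

Let $w_1,\dots,w_N$ be vectors in a Euclidean space, and put

$$M=\max_i\|w_i\|^2,\qquad \gamma=\max_{\|y\|=1}\min_i\,(w_i,y).$$

Assume that $\gamma>0$. The error-correction procedure with threshold $\theta\ge0$ adds a presented pattern $w_i$ to the weight vector $v$ when $(w_i,v)\le\theta$. We always start from zero and record only the corrections. Thus a *run* of length $n$ is a sequence with

$$v_0=0,\qquad v_t=v_{t-1}+w_{i_t},\qquad (w_{i_t},v_{t-1})\le\theta\qquad(1\le t\le n).$$

Novikoff's argument gives

$$n^2\gamma^2\le\|v_n\|^2\le(2\theta+M)n,\qquad\text{whence}\qquad n\le\frac{2\theta+M}{\gamma^2}. \tag{1}$$

**Theorem 1:** Let $\theta=0$. Let $\nu(n)$ be the least $N$ for which some set of $N$ vectors, in some dimension, has $M/\gamma^2=n$ and admits a run of length $n$. There is an absolute constant $K$ such that, for every integer $n\ge4$,

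$$\log_2\log_2 n-1\ \le\ \nu(n)\ \le\ K\log_2\log_2 n .$$

*Remarks:*

(1) It is easy to attain the order of magnitude in (1). Take the patterns $(\frac12,\gamma)$, $(-1,\gamma)$, $(1,\gamma)$, present the first once, and then alternate the other two. Corrections continue as long as $t\gamma^2\le\frac12$, which for small $\gamma$ is about half of the bound. Section IV shows that a fixed number of patterns cannot give the whole bound even asymptotically.

(2) Equality forces every correction to be made at a tie, but the examples do not depend on the treatment of ties. Our patterns will be unit vectors with $(w_i,y)=1$ and $\|y\|^2=n$. Replace each $w_i$ by $w_i-\varepsilon y$, with $\varepsilon>0$ small. All entries of the Gram matrix decrease by the same amount. Every correction after the first is then a strict error, while $n$ remains the integer part of $M/\gamma^2$.

(3) The order of presentation is part of the construction, and we make no claim about cyclic presentation. The constant $K$ given by the proof is very large.

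## III PROOF OF THEOREM

### A. The lower bound

**Lemma 1:** Let $w_1,\dots,w_N$ be vectors and $c_1,\dots,c_N$ real numbers. Join $x$ to $x+w_i$ by an undirected edge labelled $i$ whenever $(w_i,x)=c_i$. Every connected component of this graph has at most $U_N$ points, where $U_0=1$ and $U_N=2N\,U_{N-1}^2$.

*Proof.* We use induction on $N$, the case $N=0$ being trivial. Fix a component $G$. For $x\in G$ and a set $I$ of labels, let $G_I(x)$ be the set of points reachable from $x$ by edges with labels in $I$. The set of displacements $G_I(x)-x$ is determined by $I$ and the numbers $(w_i,x)$, $i\in I$.

We describe $x$ by a list, beginning with $I=\emptyset$. Suppose that the first $j$ entries determine a set $I$ of $j$ labels and the numbers $(w_i,x)$, $i\in I$. If $G_I(x)=G$, the list ends.

Otherwise $j<N$, and some point $x+d$ of $G_I(x)$ meets an edge with a label $i\notin I$. Then $(w_i,x+d)$ is either $c_i$ or $c_i+\|w_i\|^2$. As the next entry, record $i$, $d$, and which alternative holds. This determines $(w_i,x)$, and we adjoin $i$ to $I$. Given the earlier entries, the induction hypothesis leaves at most $2(N-j)U_j$ possibilities for this one.

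Suppose that the list of $x$ ends with the set $I$ and is an initial segment of the list of $x'$. Since $x'\in G_I(x)$, the vector $x'-x$ is in the span of the $w_i$, $i\in I$. It is also orthogonal to each of them, so $x'=x$. The points of $G$ therefore correspond to distinct leaves of a tree, and their number is at most

$$\prod_{j=0}^{N-1}2(N-j)U_j=U_N. \qquad\blacksquare$$

If $\theta=0$ and $n=M/\gamma^2$, then (1) gives $\|v_n\|^2=nM$. Each correction raises $\|v\|^2$ by $2(w_{i_t},v_{t-1})+\|w_{i_t}\|^2\le M$. Hence $(w_{i_t},v_{t-1})=0$ and $\|v_t\|^2=tM$ for every $t$. The $v_t$ are distinct, and Lemma 1 gives $n+1\le U_N$. The lower bound follows from

$$\log_2U_N=\sum_{j=1}^N2^{N-j}\log_2(2j)\le 2^N\sum_{j\ge1}j2^{-j}=2^{N+1}.$$

### B. Arcs

Fix $n$. An *arc* over an integer interval $[t_0,t_1]\subset[0,n]$ is a sequence $v_{t_0},\dots,v_{t_1}$ in a Euclidean space, together with a vector $y$, such that

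$$\|y\|^2\le n,\qquad \|v_t\|^2=(v_t,y)=t,\qquad\|v_t-v_{t-1}\|=1. \tag{2}$$

Its *size* is the number of distinct steps $v_t-v_{t-1}$. By giving $y$ a component in a new direction, we may always assume that $\|y\|^2=n$.

An arc over $[0,n]$ of size $N$ shows that $\nu(n)\le N$. Indeed, each step is orthogonal to the point from which it starts, so the arc is a run. Each step has scalar product $1$ with $y$, so $\gamma^2\ge1/n$, and (1) forces equality.

We use three simple facts.

- The partial sums of $k\le n$ orthonormal vectors form an arc over $[0,k]$ of size $k$, with $y=v_k$.
- Arcs over $[t_0,t_1]$ and $[t_1,t_2]$ can be joined, and their sizes at most add. The two pairs $v_{t_1},y$ have the same Gram matrix, so they can be identified by an isometry in a sufficiently large space.
- If $v_t$ is an arc over $[t_0,t_1]$, then $y-v_{n-t}$ is an arc of the same size over $[n-t_1,n-t_0]$.

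It therefore suffices to cover $[0,\lceil n/2\rceil]$ by the intervals of three arcs, each of size $O(\log\log n)$. Since $\nu(n)\le n$, we may assume that $n$ exceeds any absolute constant. We put $T=n/2$, and call the squared length of a vector its *energy*.

### C. Making an approximate arc exact

Define

$$S_1=2^{10},\qquad S_{j+1}=S_j^2,\qquad P_j=S_j^{2000}.$$

The *level* of a positive integer $t$ is the largest $j$ such that $S_j$ divides $t$, or $1$ if there is no such $j$. An odd multiple of $S_j$ has level $j$. At most $\log_2\log_2n$ levels occur up to $n$.

A *rough arc* over $[t_0,t_1]\subset[1,T]$ is a sequence $z_t$ with the following properties.

- **(R1)** There is a vector $y$ with $\|y\|^2\le T$ and $(z_t,y)=t$ for all $t$.
- **(R2)** The energy of $z_t$ is within $\frac18$ of $t-\frac12$, and $\|z_t-z_{t-1}\|\le\frac12$.
- **(R3)** If $t$ has level $j$, then $\|z_t\|^2-\|z_{t-1}\|^2$ is an integer multiple of $1/P_j$.
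- **(R4)** For each $j$, the number of distinct steps $z_t-z_{t-1}$ with $t$ of level $j$ is bounded by an absolute constant.

Condition (R3) says that changes of energy requiring high precision are rare. This leaves time to prepare a correction for each of them.

**Lemma 2:** A rough arc over $[t_0,t_1]$ yields an arc over $[2t_0,2t_1]$ of size $O(\log\log n)$.

*Proof.* Append a constant coordinate, of energy less than $1/P_1$, to make the initial energy a multiple of $1/P_1$. Let $m$ be the highest level that occurs. The energy is now always a multiple of $1/P_m$. We reduce this denominator in stages $j=m,m-1,\dots,2$.

Suppose that the energy $E_t$ is always a multiple of $1/P_j$, and that (R3) holds at levels below $j$. Then the residue of $-P_{j-1}E_t$ modulo $1$ is constant on each window $kS_j\le t<(k+1)S_j$. With $B=\sqrt{S_{j-1}}$, this residue has the form

$$\sum_{i=1}^{4000}d_iB^{-i},\qquad d_i\in\{0,\dots,B-1\}.$$

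Append two *registers* as orthogonal summands. Each has coordinates $c,d_1,\dots,d_{4000}$ and the positive definite energy

$$\frac1{P_{j-1}}\Big(c^2+\sum_i d_i^2+c\sum_i d_iB^{-i}\Big). \tag{3}$$

In a window with $k$ even, the first register has $c=1$ and holds the digits for that window, while the second has $c=0$. For $k$ odd the roles are exchanged.

The register with $c=0$ contributes a multiple of $1/P_{j-1}$, whatever its integer digits may be. We bring it to the digits needed in the next window by changing each digit by at most $1$ at each odd multiple of $S_{j-1}$. A window contains $S_{j-1}/2\ge B$ such times. In the first window, which may be incomplete, both registers start already loaded.

The total energy is now always a multiple of $1/P_{j-1}$. The new registers move only at levels $j-1$ and above, so (R3) persists at the lower levels and the induction continues.

Condition (R4) survives all the stages together. Consider a time of level $l$. The registers of a stage $j<l$ make a fixed step, because $t/S_j$ is even. Those of stage $l$ have two possible steps, and those of stage $l+1$ have at most $2\cdot3^{4000}$. The others do not move.

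The registers of stage $j$ have energy at most $1/S_{j-1}$, so all the registers together have energy at most $2/S_1$. Hence the total energy is within $\frac14$ of $t-\frac12$, and each step has squared length at most $\frac12$.

Let $\rho_t$ be $t-\frac14$ minus the energy. It is a multiple of $1/P_1$ in $[0,\frac12]$. Append the coordinate $\sqrt{\rho_t}$, which multiplies the number of distinct steps by at most $P_1^2$. The resulting sequence, again denoted by $z_t$, has $O(\log\log n)$ distinct steps and satisfies

$$\|z_t\|^2=t-\tfrac14,\qquad D_t:=\|z_t-z_{t-1}\|^2\le1.$$

Finally, with two more coordinates, put

$$v_{2t}=\sqrt2\,\Big(z_t,\ \frac12,\ 0\Big),\qquad v_{2t-1}=\sqrt2\,\Big(\frac{z_{t-1}+z_t}2,\ \frac{D_t}2,\ \frac{\sqrt{1+D_t-D_t^2}}2\Big).$$

The midpoint of $z_{t-1}$ and $z_t$ has energy $t-\frac34-\frac14D_t$. It follows by expansion that (2) holds, with $\sqrt2\,y$ in place of $y$. Each step of $z$ determines the two steps that replace it. $\blacksquare$

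### D. A device for absorbing energy

A rough arc must gain about one unit of energy per step, at every distance from the origin. A single coordinate $X$ would need steps of size about $1/X$, and hence about $\log n$ different sizes. We shall instead pass the energy to $X$ through a chain of coordinates acting like a train of gears. A bounded choice of ratios at each level will provide all the necessary powers of two.

**Lemma 3:** There is a system of orthogonal coordinates, called a *sink*, with the following behavior. One coordinate $X$, the *load*, starts at any prescribed power of two not less than $S_1^{200}$. At each time $t$ the sink is given a *demand* $\delta\in[0,2]$ and makes one step.

- (a) The step has length at most $\frac1{16}$, and changes the energy by an amount within $\frac1{16}$ of $\delta$.
- (b) The steps satisfy (R3) and (R4).
- (c) The coordinates other than $X$ have total energy at most $X^{1/8}$.
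- (d) The load is nondecreasing, and is a multiple of $2^{-i}$ while $2^i\le X<2^{i+1}$. It changes only at levels $j$ with $S_j^{400}\ge X$.
- (e) The rules refer to $t$ only through its residues modulo the numbers $2S_j$ with $S_j\le X^{1/100}$.

*Proof.* Besides $X$ there are two *trains*, each with coordinates $h_0,h_1,\dots$. The period in which $X$ grows from $2^i$ to $2^{i+1}$ is called *epoch* $i$. In each epoch one train is active and the other idle, and they exchange roles when the epoch ends.

*The ratios.* For epoch $i$, define $J\ge1$ by $S_J^{200}\le2^i<S_J^{400}$. Binary expansion gives

$$2^{i+7}S_1^2S_J^{-10}=2^{r_0}S_1^{r_1}\cdots S_J^{r_J},$$

with integers $0\le r_0<10$, $r_j\in\{0,1\}$ for $0<j<J$, and $r_J\ge0$. Put

$$a_0=2^{-r_0}S_1^{-3},\qquad a_j=S_j^{-6-r_j},\qquad H_J=2^i,\qquad H_{j-1}=S_ja_jH_j\qquad(1\le j\le J).$$

Since $S_1\cdots S_J=S_J^2/S_1$, we have $a_0H_0=2^{-7}$. Induction upward from $H_0$ gives

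$$S_{j+1}\le H_j\le\tfrac14S_{j+1}^6\qquad(0\le j<J). \tag{4}$$

In particular, $a_J=H_{J-1}/(2^iS_J)\ge2^{-i}>S_J^{-400}$. All these numbers are powers of two.

Use the coordinates $h_0,\dots,h_{J-1}$ of the active train, and within this epoch write $h_J$ for the load. Let $e_0,\dots,e_J$ be the corresponding unit vectors, and define

$$g_0=a_0e_0,\qquad g_j=a_je_j-\frac{e_{j-1}}{S_j},\qquad s_j=a_jh_j-\frac{h_{j-1}}{S_j}\qquad(1\le j\le J).$$

Thus $s_j$ is the scalar product of $g_j$ with the current position. The epoch is to begin with $h_j=H_j$, so that every $s_j=0$. In the first epoch we place the active train in this position, and set all other train coordinates to zero.

*The rules.* The step at time $t$ is the sum of the following moves, made in order.

1. If $t$ is an odd multiple of $S_{j+1}$, and the idle coordinate $h_j$ is needed in the next epoch, move it by $S_{j+1}^{-7}$ toward its starting value for that epoch, unless it is already there.
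2. If $t$ is an odd multiple of $S_j$, where $1\le j\le J$, test $s_j$, and add $g_j$ if $s_j\le0$. If this brings $X$ to $2^{i+1}$, the next epoch begins at once.
3. Add $g_0$ repeatedly until these additions have raised the energy by at least $\delta$.

*The active train stays in balance.* We show, by induction on the individual moves, that

$$-S_j^{-2}\le s_j\le2S_j^{-2}\qquad(1\le j\le J). \tag{5}$$

Put $\lambda=X/2^i\in[1,2]$. We have

$$h_{j-1}-\lambda H_{j-1}=S_ja_j(h_j-\lambda H_j)-S_js_j.$$

As long as (5) holds, descending induction from $j=J$ gives $|h_j-\lambda H_j|\le1$. An addition of $g_0$ then raises the energy by $2a_0h_0+a_0^2$. This is within $3a_0$ of $\lambda/64$, and so lies between $\frac1{70}$ and $\frac1{30}$. Rule 3 therefore makes at most $140$ additions at each time.

The only move that raises $s_j$ is the addition of $g_j$. It is made when $s_j\le0$, and it raises $s_j$ by $\|g_j\|^2\in[S_j^{-2},2S_j^{-2}]$. This gives the upper bound in (5), and shows that $s_j\ge0$ just after each test of $s_j$. Any other move lowers $s_j$ by at most $S_j^{-4}$. Between successive tests, or before the first, there are at most $141(2S_j+1)\le S_j^2$ moves of the active train. This gives the lower bound.

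*The idle train is ready in time.* By (4) and the estimate just proved, a coordinate $h_j$ of either train always lies in $[0,S_{j+1}^6]$. It is always a multiple of $S_{j+1}^{-7}$. Rule 1 therefore brings it exactly to its target within $2S_{j+1}^{14}$ units of time. Only indices $j\le J$ are needed in the next epoch, so the preparation takes at most $2S_J^{28}$ units. The present epoch lasts at least $2^i/a_J\ge S_J^{200}$ units.

*The assertions.* Rules 1 and 2 change the energy by at most $3/S_1$ and $2/S_1^2$ respectively, and Rule 3 overshoots by at most $\frac1{30}$. The length of the step is at most $S_1^{-7}+2/S_1+140a_0$. This proves (a).

At a time of level $j$, every coordinate that moves is a multiple of $S_j^{-400}$ both before and after the step. The step consists of at most one move of an idle $h_{j-1}$, at most one $g_j$, and at most $140$ copies of $g_0$. Over all epochs there are at most $400$ values of $a_j$ and ten of $a_0$. This proves (b).

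The trains have energy at most $2\sum_{j\le J}S_{j+1}^{12}\le S_J^{25}\le X^{1/8}$, which is (c). Assertion (d) follows from $a_J\ge2^{-i}$ and the definition of $J$. Assertion (e) follows from $S_{J+1}\le X^{1/100}$. $\blacksquare$

### E. Two rough arcs

It remains to arrange (R1), which makes the time a linear function of the position. Choose $S=S_l$ with $T^{1/200}<S\le T^{1/100}$. Put

$$\tau_1=t\bmod S_2,\qquad \tau_j=(t\bmod S_{j+1})-(t\bmod S_j)\quad(1<j<l).$$

The *clock* consists of the coordinates $\tau_j/S_{j+1}^2$, $1\le j<l$. Its length is at most $2/S_2$, its step is determined by the level of $t$, and it satisfies (R3). The number $t\bmod S=\sum\tau_j$ is a linear function of the clock, with squared gradient at most $2S^4$. Both rough arcs will contain the clock.

**The first rough arc.** Take a sink with initial load $S_1^{200}$. Let $t_0$ be a fixed integer exceeding its initial energy by at least $1$, and let $t_1=\lfloor T^{0.98}\rfloor$. Choose a power of two $\beta$ with $T/8<\beta^{-2}\le T/2$, and append the coordinate

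$$Z_t=\beta S\lfloor t/S\rfloor .$$

For large $n$ we have $Z_{t_0}=0$. Append a constant coordinate so that the energy at time $t_0$, excluding the clock, is $t_0-\frac12$.

At each later time, give the sink the demand that would make this energy exactly $t-\frac12$. The increment of $Z_t^2$ is at most $2\beta^2tS=O(T^{-0.01})$. By induction and (a), the demand lies in $[0,2]$ and the error stays within $\frac1{16}$. The steps of $Z$ tend to zero in length as $n$ grows, so (R2) holds.

The identity $t=Z_t/\beta+(t\bmod S)$ gives (R1), since $\beta^{-2}+2S^4\le T$. The coordinate $Z$ moves by a fixed amount, and only at levels $l$ and above. Its square is a multiple of $\beta^2$, and $\beta^{-2}$ divides $P_l$. Thus (R3) and (R4) hold.

**The second rough arc.** Take two sinks, with loads $X$ and $Y$. The first starts at $S_1^{200}$, and the second at a power of two $Y^*$ with $\frac12T^{0.47}<Y^*\le T^{0.47}$. Put $\Gamma=\lfloor\sqrt T\rfloor-1$. Let $t_2$ be the least multiple of $S$ with $t_2\ge\Gamma Y^*$, and let $t_3=\lceil T/2\rceil$. Then

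$$\tfrac13T^{0.97}\le t_2\le2T^{0.97}<t_1 .$$

The sinks initially have energy $O(T^{0.94})$. Append a constant coordinate to bring the energy at time $t_2$ to $t_2-\frac12$.

During the block of times $kS+1,\dots,(k+1)S$, operate only one sink. Use the second if $\Gamma Y_{kS}<kS$, and the first otherwise. Choose the demands as before, so that the energy of the sinks and the constant coordinate stays within $\frac1{16}$ of $t-\frac12$.

Both loads remain below $\sqrt T$, so all the moduli in (e) divide $S$. Halting a sink for whole blocks therefore leaves the conclusions of Lemma 3 intact. By (c), with $W=T^{1/16}$,

$$X_t^2+Y_t^2=t-\text{const}+O(W). \tag{6}$$

We claim that

$$Y_t^2=t^2/\Gamma^2+O(W)\qquad(t_2\le t\le t_3). \tag{7}$$

For the upper estimate, suppose first that the second sink has not yet operated. Then $\Gamma Y_t\le t$. Otherwise let its most recent block begin just after time $u$. Then $\Gamma Y_u<u\le t$, and (6) gives $Y_t^2\le Y_u^2+S+O(W)$. This suffices because $S\le W$.

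For the lower estimate, let $u\in[t_2,t]$ be least such that the second sink operates at all the times $u+1,\dots,t$. Either $u=t_2$, or $u$ belongs to a block of the first sink. In both cases $\Gamma Y_u\ge u-S$. By (6),

$$Y_t^2-\frac{t^2}{\Gamma^2}\ \ge\ \varphi(t)-\varphi(u)-O(W),\qquad\text{where }\ \varphi(t)=t-\frac{t^2}{\Gamma^2}=\frac{\Gamma^2}4-\frac{(t-\Gamma^2/2)^2}{\Gamma^2}.$$

The function $\varphi$ increases up to $\Gamma^2/2$, and $t_3-\Gamma^2/2=O(\sqrt T)$. Hence $\varphi(t)-\varphi(u)\ge-O(1)$, and (7) follows.

From (7) we obtain $|\Gamma Y_t-t|=O(TW/t_2)=O(T^{0.1})$. Now choose a power of two $\beta$ with $\frac12T^{1/4}<\beta^{-1}\le T^{1/4}$. Append the clock and the coordinate

$$Z_t=\beta\big(S\lfloor t/S\rfloor-\Gamma Y_t\big)=O(T^{-0.15}).$$

These are small enough to give (R2). The identity $t=\Gamma Y_t+Z_t/\beta+(t\bmod S)$ gives (R1), because

$$\Gamma^2+\beta^{-2}+2S^4\le(\sqrt T-1)^2+\sqrt T+2T^{0.04}\le T.$$

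The step of $Z$ is determined by the level and the step of $Y$, so (R4) holds. By (d), $Z$ is always a multiple of a fixed number $2^{-r}$ with $2^r\le T$. Also by (d), it moves only at levels $j$ with $S_j\ge T^{1/1000}$, and there $2^{2r}$ divides $P_j$. Thus (R3) holds.

Lemma 2 now provides arcs of size $O(\log\log n)$ over $[2t_0,2t_1]$ and $[2t_2,2t_3]$. Orthonormal vectors provide an arc of bounded size over $[0,2t_0]$. These three intervals cover $[0,\lceil n/2\rceil]$, and Theorem 1 is proved. $\blacksquare$

## IV AN ANALOGOUS THEOREM

The lower bound of Theorem 1 has a qualitative counterpart for approximate equality, valid at every nonnegative threshold.

**Theorem 2:** For each $N$ there are numbers $\varepsilon_N>0$ and $n_N$ with the following property. For any $N$ patterns with $\gamma>0$, and any $\theta\ge0$, every run of length $n>n_N$ satisfies

$$n\le(1-\varepsilon_N)\,\frac{2\theta+M}{\gamma^2}.$$

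We use the following theorem of Kirchheim, Kopecká and Müller [8], stated here after rescaling. *Given $k$ linear subspaces of $\mathbb R^d$ and two points $a,b$, there is a differentiable function $\Phi$ such that $\Phi(b)-\Phi(a)=\|b-a\|^2$, the gradient $\nabla\Phi$ maps each of the subspaces into itself, and $\nabla\Phi$ is Lipschitz with a constant depending only on $k$ and $d$.*

Applied to one correction at a time, this theorem leaves an error proportional to $n$, which is too large. Lemma 1 will allow us to apply it to long stretches of corrections.

Put $U=U_N$. Let $Q$ be the set of sums of at most $U$ patterns, repetitions being allowed. The *variation* of a sequence $z_t$ is $\sum_t\big|\,\|z_t\|^2-\|z_{t-1}\|^2\big|$.

**Lemma 4:** For each $N$ and $\ell$ there is $\zeta>0$ with the following property. Let $z_0,\dots,z_\ell$ have variation at most $\zeta$, and let its steps be taken from $N$ patterns of length at most $1$. Then $z_\ell-z_0$ is a sum of vectors $q_c\in Q$ with

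$$\sum_c|(q_c,z_0)|+\|z_\ell-z_0\|^2\le2U^2. \tag{8}$$

*Proof.* Otherwise there are counterexamples whose variations $V$ tend to zero. We may assume that all of them use the same sequence of indices, and we discard the unused indices. Since $w_i$ is used at some step, $|(w_i,z_0)|\le\ell+V$. Passing to a subsequence, we may assume that $(w_i,z_0)\to b_i$, and that the Gram matrices converge to that of some vectors $\bar w_i$.

Let $x_0=0,x_1,\dots,x_\ell$ be the corresponding partial sums of the $\bar w_i$. At a step with index $i$ we have, in the limit,

$$\|x_t\|^2-\|x_{t-1}\|^2=-2b_i. \tag{9}$$

All steps with index $i$ therefore start at points having the same scalar product with $\bar w_i$. By Lemma 1 the $x_t$ take at most $U$ values.

Erasing loops, we partition the steps into cycles of at most $U$ steps and a path of fewer than $U$ steps from $0$ to $x_\ell$. By (9), the $b_i$ sum to zero on each cycle and to $-\frac12\|x_\ell\|^2$ on the path. Group the steps of the counterexamples in the same way. The left side of (8) then tends to $\frac32\|x_\ell\|^2<2U^2$, a contradiction. $\blacksquare$

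*Proof of Theorem 2.* Scale so that $M=1$, and work in the span of the patterns. Choose $y$ of length $r=(\theta+\frac12)/\gamma$ with $(w_i,y)\ge\theta+\frac12$ for all $i$, and put $z_t=v_t-y$. As in the relaxation method of Agmon [9], the distance to $y$ does not increase:

$$\|z_t\|^2-\|z_{t-1}\|^2=2(w_{i_t},v_{t-1})-2(w_{i_t},y)+\|w_{i_t}\|^2\le0.$$

The variation is thus $V=r^2-\|z_n\|^2$. The bound in (1) equals $2r/\gamma$, which is at most $4r^2$.

Apply the quoted theorem to the points $z_0,z_n$ and the hyperplanes $q^\perp$, for nonzero $q\in Q$. The Lipschitz constant $L$ can be taken to depend on $N$ alone. Comparing a point $z$ with its projection on $q^\perp$ gives $|(\nabla\Phi(z),q)|\le L|(z,q)|$. Hence, whenever $\Delta=\sum q_c$ with $q_c\in Q$,

$$|\Phi(z+\Delta)-\Phi(z)|\le L\Big(\sum_c|(q_c,z)|+\|\Delta\|^2\Big). \tag{10}$$

Choose an integer $\ell\ge32LU^2$, and take $\zeta$ from Lemma 4. Cut the run into stretches of $\ell$ steps and a shorter remainder. On a stretch of variation at most $\zeta$, inequalities (8) and (10) show that $\Phi$ changes by at most $2LU^2$.

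There are at most $V/\zeta$ other stretches. On these and on the remainder, apply (10) to each step separately. The expression in parentheses is then at most $2$ plus the variation of the step. Altogether,

$$\|v_n\|^2\le L\Big(\frac{2U^2n}{\ell}+V+2\ell\Big(\frac V\zeta+1\Big)\Big)\le\frac{r^2}4+L\Big(1+\frac{2\ell}\zeta\Big)V+2L\ell. \tag{11}$$

Choose $0<\varepsilon_N\le\frac12$ with $16\varepsilon_NL(1+2\ell/\zeta)\le1$, and suppose that $n>(1-\varepsilon_N)2r/\gamma$. Then $\|v_n\|\ge n\gamma>2(1-\varepsilon_N)r\ge r$. It follows that $\|z_n\|\ge(1-2\varepsilon_N)r$, and so $V\le4\varepsilon_Nr^2$. Now (11) gives $r^2\le\frac12r^2+2L\ell$. Therefore $n\le4r^2\le16L\ell$, and we may take $n_N=16L\ell$. $\blacksquare$

*Remarks:*

(1) By Theorem 1, any admissible $n_N$ grows at least doubly exponentially with $N$.

(2) The proof uses compactness and gives no value for $\varepsilon_N$.

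## V GEOMETRICAL INTERPRETATION

Consider a run that attains the bound, with $\theta=0$ and $M=1$, and discard the unused patterns. Put $y=v_n$. Equality in (1) makes $y$ the direction of greatest margin and gives $(w_i,y)=1$ for every $i$. Thus (2) holds, and

$$\|v_t-\tfrac12y\|^2=\tfrac14n .$$

The run is an equilateral polygon inscribed in the sphere with poles $0$ and $y$, and every edge gains the same height. Each correction reflects the weight vector in the hyperplane through the center perpendicular to the pattern used.

Novikoff views error correction as a way of constructing an integer combination $\sum k_iw_i$ that lies both in the cone generated by the patterns and in the interior of its dual. When the bound is attained, $\frac1n\sum k_iw_i=y/n$ is the point of the convex hull of the patterns nearest the origin. A run that is as long as the bound allows therefore ends exactly at the separator of greatest margin.

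Finally, consider any polygonal path inscribed in a sphere centered at the origin. An edge $w$ can leave a vertex $x$ only if $2(w,x)+\|w\|^2=0$, so Lemma 1 applies. Together with Theorem 1, this shows that the greatest number of distinct vertices on an inscribed path with $N$ distinct edge vectors, in unrestricted dimension, is $2^{2^{\Theta(N)}}$. The same estimate holds when the path is required to be equilateral and to climb uniformly from pole to pole.
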